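# Limits of Peak Estimation for Rational Systems with Vanishing Denominators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves lower bounds for peak estimation of rational systems whose denominators may vanish on the state set. Horizons are finite, sets are compact, and the data have coefficients in $\mathbb Q$. If the denominators are positive only along trajectories, then no computable function of the data bounds the degree needed for a fixed accuracy. If the dynamics have unique trajectories but are only Hölder continuous, with any exponent below one, then the error can decay more slowly than any prescribed computable rate. Both bounds hold for all polynomial auxiliary functions, and hence for the sum-of-rational, cleared and lifted Sum-of-Squares (SOS) programs. We also identify the peak values of systems whose trajectories are unique and never return to the state set after leaving it. For continuous dynamics they are exactly the right-computably-enumerable reals. For general, possibly unbounded, dynamics they are exactly the reals with a $\Sigma^1_1$ left cut. The examples have large dimension, which we do not estimate.

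## I. Introduction

Peak estimation asks for the largest value that a state function $p$ reaches along trajectories that start in a set $X_0$ and evolve in a set $X\subset\mathbb R^n$. We consider the dynamics

$$\dot x=f(t,x)=f_0(t,x)+\sum_{\ell=1}^L\frac{N_\ell(t,x)}{D_\ell(t,x)},\tag{1}$$

where $f_0$, $N_\ell$ and $D_\ell$ are polynomials.

**Problem 1.** Find the supremum $P^*$ of $p(x(t^*))$ over all $t^*\in[0,T]$ and all solutions $x:[0,t^*]\to X$ of (1) with $x(0)\in X_0$.

Miller and Smith [1] bound $P^*$ by a moment-SOS hierarchy that combines auxiliary functions [2] with the sum-of-rational method of [3]. They show that the underlying linear program in measures has no relaxation gap when trajectories are unique, without a Lipschitz condition. Their convergence theorem also needs $D_\ell>0$ on all of $[0,T]\times X$. They ask how these assumptions can be weakened, and suggest requiring positivity only along trajectories. We show that such weakenings have a cost that no choice of convex program avoids. Convergence rates for related hierarchies are given in [4], [5] for polynomial dynamics, and in [6] for static problems with positive denominators.

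The closest negative results come from computability theory. Polynomial differential equations simulate Turing machines over unbounded time [7], and their Lyapunov stability is undecidable [8]. Ruohonen compressed such computations into finite time to study event detection [9], [10]. Piecewise-constant fields reach the arithmetical hierarchy and part of the hyperarithmetical one [11], [12]. Bournez and Gozzi give a discontinuous equation whose unique solution encodes the halting set [13]. Unique solutions of computable continuous equations are computable [14], although Ko showed that their complexity can be arbitrarily high [15].

The fields in [11]–[13] and [15] are assembled from pieces. Ours are single rational functions over $\mathbb Q$, and the obstruction concerns the approximation of $P^*$. The construction borrows Richardson's passage from Diophantine equations to elementary functions [16], the auxiliary variables of [7], the compression of time, and the description of a homogeneous singularity by a flow on a sphere, as in [17].

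Our contributions, all for data over $\mathbb Q$, are:

- A proof that positivity along trajectories admits no computable degree bound, even for one initial point and a denominator with one real zero (Theorem 8).
- A Hölder field for which a suitable initial segment, with unique trajectories, keeps the error above any given computable sequence decreasing to zero (Theorem 9). The exponent can be arbitrarily close to one.
- An exact description of the peak values under uniqueness and non-return, for continuous dynamics (Theorem 11) and for general dynamics (Theorem 14).
- An unbounded field with unique trajectories whose peak is a non-Borel function of a real parameter in $X_0$ (Corollary 15).

Section II collects notation and background. Section III states the assumptions and the program to be bounded. Section IV builds the systems used in the proofs. Section V proves the degree bounds, Section VI classifies the peak values, and Section VII concludes. Appendix A constructs the search flow, and Appendix B treats Lipschitz dynamics.

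## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbf e_m$ is the last coordinate vector of $\mathbb R^m$. The Lie derivative is $\mathcal L_fv=\partial_tv+f\cdot\nabla_xv$. A *pole* is a real zero of $\Phi=\prod_\ell D_\ell$. Hölder continuity is always meant on bounded sets. Throughout, $\sigma=1-t$.

### B. Computability Background

A set is *computably enumerable* (c.e.) if a program lists its elements. An open set is *effectively open* if it is the union of a c.e. family of open rational boxes. A sequence of such sets is *uniform* if one program lists all the families. A real is *right-c.e.* if it is the infimum of a computable sequence of rationals.

A set of integers, rationals or reals is $\Sigma^1_1$ if it is defined by an arithmetical condition preceded by one existential quantifier over $\mathbb N^{\mathbb N}$. This class strictly contains the arithmetical and hyperarithmetical sets.

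We use the following standard facts.

- **F1** (Tarski [18]). First-order statements about the ordered field $\mathbb R$ with rational coefficients are decidable.
- **F2** (Davis–Putnam–Robinson–Matiyasevich [19]). Every c.e. set of integer vectors is a coordinate projection of the set of integer zeros of an integer polynomial.
- **F3** (Kleene [20]). For every computable map $g$ on program indices, there is an index $e$ such that $e$ and $g(e)$ list the same set.
- **F4** (Chaitin, Solovay [21]). There is a right-c.e. real, namely $1-\Omega$, that lies in only finitely many members of each computable sequence of intervals with finite total length.
- **F5** [22]. Every $\Sigma^1_1$ subset of $\mathbb R$ is the projection of a subset of $\mathbb R\times\mathbb N^{\mathbb N}$ with effectively open complement. Some $\Sigma^1_1$ set of irrationals in $[0,1]$ is not Borel.

## III. Rational Peak Program

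### A. Assumptions

An *instance* of Problem 1 has a rational horizon $T$, a polynomial cost $p$, and nonempty ball-constrained basic semialgebraic sets $X_0\subseteq X$. All coefficients lie in $\mathbb Q$. Assumptions A2, A3 and A6 of [1] therefore always hold.

An instance is *continuous* if $f$ extends continuously to $[0,T]\times\mathbb R^n$, and $f$ then denotes the extension. Otherwise $f$ is undefined at the poles. A *trajectory* is an absolutely continuous curve $x:[0,t^*]\to\mathbb R^n$ with $t^*\le T$ and $x(0)\in X_0$, such that $f(t,x(t))$ is defined and equals $\dot x(t)$ for almost every $t$.

The remaining assumptions of [1] are:

- **A1:** A trajectory that leaves $X$ does not return.
- **A4:** Each point of $X_0$ has a trajectory on $[0,T]$, and every trajectory from that point is a restriction of it.
- **A5:** Every $D_\ell$ is positive on $[0,T]\times X$.

We also use a stronger form of A1, and the replacement for A5 suggested in [1]:

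- **A1′:** Every trajectory stays in the interior of $X$.
- **A5′:** Every $D_\ell$ is positive along every trajectory.

### B. Function Program

The following program drops all SOS restrictions and keeps only the degree of the auxiliary function.

**Problem 2.** For $k\ge1$, find the infimum $d_k$ of $\gamma$ over $\gamma\in\mathbb R$ and $v\in\mathbb R[t,x]_{\le2k}$ such that

$$\begin{aligned}
\gamma&\ge v(0,x)&&\text{on }X_0,\\
v&\ge p&&\text{on }[0,T]\times X,\\
\mathcal L_fv&\le0&&\text{on }[0,T]\times X,\text{ wherever $f$ is defined.}
\end{aligned}\tag{2}$$

**Lemma 3.** The numbers $d_k$ are finite and nonincreasing, and they have the following properties.

(a) $d_k\ge P^*$, whether or not A4 holds.

(b) Given an instance and $k$, comparisons of $d_k$ with rationals are decidable.

(c) If $X$ is a box with nonempty interior and all $D_\ell\ge0$, then the degree-$k$ sum-of-rational, cleared and lifted programs of [1] have values at least $d_k$.

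*Proof.* A large constant $v$ is feasible. Any feasible $v$ is absolutely continuous and nonincreasing along trajectories in $X$, which gives (a). The graph of $f$ is semialgebraic, so F1 gives (b).

For (c), fix a point of $[0,T]\times X$ that is not a pole. The sum-of-rational program imposes $D_\ell q_\ell\ge N_\ell\cdot\nabla_xv$ and $\mathcal L_{f_0}v+\sum_\ell q_\ell\le0$ there. The cleared program imposes $\Phi\,\mathcal L_fv\le0$. The lifted program imposes $\mathcal L_{f_0}v+\sum_\ell y_\ell N_\ell\cdot\nabla_xv\le0$ with $y_\ell=1/D_\ell$. Each implies $\mathcal L_fv\le0$. For a continuous instance, this inequality extends to the poles by density. ∎

All of our examples meet the conditions in (c). The next statement is the baseline against which they should be compared. It follows from a standard smoothing argument, in the manner of [4].

**Proposition 4.** If A1′ holds and $f$ is Lipschitz on $[0,T]\times X$, then $d_k-P^*\le C/k$, where $C$ is computable from the instance. This applies in particular under A1′ and A5.

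*Proof.* See Appendix B. ∎

## IV. Gate System

This section builds a rational system in which the outcome of an unbounded search decides whether a trajectory hits a pole.

### A. Search Flow

**Lemma 5.** Let $U_1,U_2,\ldots\subseteq\mathbb R^r$ be a uniform sequence of effectively open sets. There exist $m\ge2$, a point $w^0\in\mathbb Q^m$, and a field $F\in\mathbb Q[w,a]^m$, homogeneous of odd degree $2\kappa+1$ in $w$, such that

$$w^0_1=w^0_m=0,\qquad \nu:=\|w^0\|^2\ge1,\qquad w\cdot F=0,\qquad F_m=0,\qquad F(\mathbf e_m,a)=0.$$

For each $a\in[0,1]^r$, the solution of $dw/ds=F(w,a)$ with $w(0)=w^0$ has a nondecreasing first coordinate. The limit $\omega(a)$ of this coordinate lies in $[0,1]$ and satisfies

$$\omega(a)=1\iff a\in\textstyle\bigcap_jU_j,\qquad\qquad a\notin U_1\implies\omega(a)\le\tfrac14.\tag{3}$$

*Proof.* See Appendix A. ∎

### B. Passage through a Pole

Let $U\subseteq\mathbb R^r$ be effectively open, and apply Lemma 5 with every $U_j=U$. For $(\rho,z,u)\in\mathbb R\times\mathbb R\times\mathbb R^m$, define $H=(H^z,H^u)$ by

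$$\Delta=\frac{\rho^2+z^2+\|u\|^2}{1+\nu},\qquad H^z=-\frac{4z^2+u_1^2}{\Delta},\qquad H^u=\frac{zH^z-\rho}{\Delta}\,u+\frac{\rho\,F(u,a)}{\Delta^{\kappa+1}}.\tag{4}$$

The map $H$ is homogeneous of degree zero in $(\rho,z,u)$, and is smooth where $(\rho,z,u)\neq0$.

Fix an odd integer $M\ge5$. The *gate* for $U$ with amplitude $c$ is the following system on $t\in[0,2]$:

$$(\dot z,\dot u)=\Gamma(t,z,u,a,c):=Mc\,\sigma^{M-1}H(c\sigma^M,z,u,a),\qquad (z,u)(0)=c\left(\tfrac34,\tfrac54w^0\right).\tag{5}$$

We set $\Gamma=0$ when $c\sigma=0$. A common denominator for (5) is $\Delta^{\kappa+2}$, evaluated at $\rho=c\sigma^M$.

**Lemma 6.** The field $\Gamma$ is Hölder continuous in all its arguments, with exponent $1-1/M$. For $t\in[0,2]$ and bounded $(a,c)$, it is bounded uniformly in $(z,u)$.

*Proof.* For bounded $a$, homogeneity shows that $H$ and $\nabla_aH$ are bounded and that $\|\nabla_{(\rho,z,u)}H\|\le C/|\rho|$. Hence, for $c\sigma\ne0$,

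$$\|\Gamma\|\le C|c|\sigma^{M-1},\qquad\|\nabla_{(z,u)}\Gamma\|\le C/|\sigma|.$$

The first bound gives continuity and boundedness. The derivatives of $\Gamma$ in $t$, $c$ and $a$ are combinations of $H$, $\rho\,\partial_\rho H$ and $\nabla_aH$ with bounded coefficients. So $\Gamma$ is Lipschitz in these variables. A displacement of size $\delta$ in $(z,u)$ changes $\Gamma$ by at most a constant times

$$\min\left(|\sigma|^{\mu-1},\ \delta/|\sigma|\right)\le\delta^{1-1/\mu},\tag{6}$$

with $\mu=M$. ∎

**Lemma 7.** Let $a\in[0,1]^r$ and $c>0$. The trajectory of (5) is unique on $[0,1]$, and $z$ is nonincreasing along every trajectory.

(a) If $a\in U$, then $z$ becomes negative before time $1$. The trajectory is unique on $[0,2]$, meets no pole, and has $u_m\equiv0$.

(b) If $a\notin U$, then $z>0$ on $[0,1)$ and $(z,u)(1)=0$. Some continuation has $u_m(2)\ge c$.

*Proof.* By homogeneity, the trajectories for amplitude $c$ are $c$ times those for amplitude $1$, so let $c=1$. The field is smooth for $t<1$, which gives uniqueness on $[0,1]$. Since $M-1$ is even, $\dot z\le0$ everywhere.

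For $t<1$, put $\rho=\sigma^M$ and $\lambda=-\log\rho\in[0,\infty)$. Let $w(s)$ be the search flow, and let $(h,s)$ be the global solution of

$$\frac{dh}{d\lambda}=\psi(h)-w_1(s)^2,\qquad\frac{ds}{d\lambda}=\frac1{1+h^2},\qquad\text{where }\psi(h)=h-\frac{4h^2}{1+h^2},\tag{7}$$

with $h(0)=3/4$ and $s(0)=0$. We claim that the trajectory is

$$z=\rho h,\qquad u=\sqrt R\,w(s),\qquad\text{where }R=\rho^2+z^2.$$

Along this curve $\|u\|^2=\nu R$. Therefore $\Delta=R$ and $H^z=\psi(h)-h-w_1^2$. Using $d\rho/d\lambda=-\rho$ and $F(u,a)=R^{\kappa+1/2}F(w,a)$, we obtain

$$\frac{dz}{d\lambda}=\rho H^z,\qquad\frac{du}{d\lambda}=\frac{\rho(zH^z-\rho)}{R}\,u+\frac{\rho^2}{\sqrt R}\,F(w,a)=\rho H^u.$$

This is (5), because $d\lambda/dt=M/\sigma$. The initial values also agree.

The function $\psi$ satisfies

$$\psi(1)=-1,\qquad\psi(\tfrac18)=\tfrac{33}{520}>\tfrac1{16},\qquad\psi(h)\le h-2h^2\le\tfrac18\ \text{ on }[0,1].$$

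The first relation gives $h<1$ for all $\lambda$.

(a) Suppose that $h\ge0$ for all $\lambda$. Then $ds/d\lambda\ge1/2$, so $w_1(s)\to1$ by (3). Eventually $dh/d\lambda\le-1/2$, a contradiction. Hence $z(t_0)<0$ for some $t_0<1$.

Every continuation has $z\le z(t_0)$, so it stays where the field is smooth and bounded. This gives existence and uniqueness on $[0,2]$. Since $F_m=0$, the derivative $\dot u_m$ is a continuous multiple of $u_m$, and so $u_m\equiv0$.

(b) Here $w_1^2\le1/16$, so $h$ cannot decrease to $1/8$. Thus $0<z<\rho$ on $[0,1)$, and $(z,u)\to0$ as $t\to1$. On $[1,2]$, take $z=0$ and $u=-\sqrt\nu\,\sigma^M\mathbf e_m$. For $t>1$ this curve has $\Delta=\rho^2$, $H^z=0$ and $H^u=\sqrt\nu\,\mathbf e_m$. It therefore solves (5), and $u_m(2)=\sqrt\nu\ge1$. ∎

## V. Finite-Degree Lower Bounds

Programs are indexed by integers $e\ge1$. The open intervals $I_e=\big(\frac1{e+1/2},\frac1{e-1/2}\big)$ are disjoint, and $1/e\in I_e$. Given a Hölder exponent $\alpha\in(0,1)$, we fix an odd $M\ge5$ with $1-2/M\ge\alpha$.

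### A. Positivity along Trajectories

**Theorem 8.** For each $\alpha\in(0,1)$ there is a sequence of continuous instances with $\alpha$-Hölder fields $N_e/D$. They share the horizon $T=2$, a box $X$, a single initial point, a linear cost, and a denominator $D\ge0$ with exactly one real zero. The numerator $N_e$ is a fixed polynomial in $(t,x,1/e)$. The sequence has the following properties.

(a) If program $e$ halts, then A1′, A4 and A5′ hold, and $P^*=0$.

(b) If program $e$ does not halt, then A5′ fails and $P^*\ge1$.

(c) For every computable function $B$ on the positive integers, infinitely many of the instances in (a) have $d_{B(e)}\ge1$.

*Proof.* Let $U$ be the union of the intervals $I_e$ over all halting programs. This set is effectively open. Use its gate with state $x=(z,u)$, constants $c=1$ and $a=1/e$, and cost $p=u_m$. The only pole is $(t,x)=(1,0)$. By Lemma 6, one box contains all trajectories in its interior. Parts (a) and (b) now follow from Lemma 7.

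Suppose that (c) fails for some $B$. Then $d_{B(e)}<1$ for all but finitely many halting programs. By (b) and Lemma 3(a), $d_{B(e)}\ge1$ for every program that does not halt. Lemma 3(b) would then decide the halting problem. ∎

Replacing A5 by A5′ thus destroys the computable degree bound of Proposition 4, and A5′ is itself undecidable. The theorem does not rule out convergence on each individual instance satisfying A5′.

### B. Uniqueness without Lipschitz Continuity

The next result concerns the rate of convergence on a single instance.

**Theorem 9.** For each $\alpha\in(0,1)$ there are an $\alpha$-Hölder rational field on the horizon $T=2$, a box $X$, and a linear cost with the following property. Let $\frac12\ge\epsilon_1\ge\epsilon_2\ge\cdots$ be any computable sequence of positive rationals tending to zero. Then there is a segment $X_0$ with rational endpoints such that A1′ and A4 hold, and

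$$P^*=0,\qquad d_k>\epsilon_k\quad\text{for every }k\ge1.$$

*Proof.* Let $V_e\subseteq\mathbb R$ be the union of the open rational intervals listed by program $e$. The set $U=\bigcup_eV_e\times I_e$ is effectively open, and $(a_1,1/e)\in U$ exactly when $a_1\in V_e$.

Use the gate for $U$, with $a=(a_1,a_2)$ as a constant state and $a_1$ as the amplitude:

$$\dot a=0,\qquad(\dot z,\dot u)=\Gamma(t,z,u,a,a_1),\qquad p=u_m.$$

Define the segments

$$X_0^e=\left\{a_1\in[0,1],\ \ a_2=1/e,\ \ (z,u)=a_1\left(\tfrac34,\tfrac54w^0\right)\right\}.$$

By Lemma 6, the field is $\alpha$-Hölder, and one box $X$ gives A1′ for all $e$. Let $d_k(e)$ be the value of Problem 2 for $X_0^e$. Lemmas 3(a) and 7(b) give

$$d_k(e)\ge a_1\qquad\text{for all }a_1\in(0,1]\setminus V_e.\tag{8}$$

Consider the program that, given $e$, runs through $k=1,2,\ldots$. It lists the interval $(2\epsilon_k,2)$ if $d_k(e)>\epsilon_k$, and it stops the first time this test fails. The test is decidable by Lemma 3(b). By F3, there is an $e$ for which the union of the listed intervals is $V_e$ itself. Fix this $e$.

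Suppose that the test first fails at $k$. Then $V_e=\bigcup_{j<k}(2\epsilon_j,2)$, which does not contain $2\epsilon_k$. By (8), $d_k(e)\ge2\epsilon_k$, so the test succeeds, a contradiction. Hence $d_k(e)>\epsilon_k$ for every $k$, and $V_e=(0,2)$.

Lemma 7(a) now applies to every initial point with $a_1>0$. At $a_1=0$ the field vanishes identically. All trajectories are therefore unique and have $u_m\equiv0$, so $P^*=0$. ∎

**Remark 10.** By Proposition 4, Theorems 8 and 9 are both false for $\alpha=1$. Their proofs use only parts (a) and (b) of Lemma 3. They therefore hold for any other family of bounds with these two properties on continuous instances, such as bounds from rational auxiliary functions. The segment in Theorem 9 then depends on the family.

## VI. Attainable Peak Values

The peaks in Theorems 8(a) and 9 equal zero and are only hard to certify. We now show that, under the assumptions of the no-gap theorem of [1], the number $P^*$ itself can be noncomputable.

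### A. Continuous Dynamics

**Theorem 11.** The peak values of continuous instances satisfying A1 and A4 are exactly the right-c.e. reals. For any $\alpha\in(0,1)$, each of them occurs for an $\alpha$-Hölder field whose poles all lie in $\{t=1\}$.

*Proof.* We first show that $P^*$ is right-c.e. Using F1, compute a bound $C$ for $\|f\|$ on $[0,T]\times X$. For each $j\ge1$, also compute a rational step $\delta\in(0,1/j]$ such that $f$ and $p$ vary by at most $1/j$ between points of $[0,T]\times X$ at distance at most $(C+1)\delta$.

Let $P_j$ be the maximum of $p(x_I)$ over all chains $x_0\in X_0$, $x_1,\ldots,x_I\in X$ with $I\delta\le T$ and

$$\|x_{i+1}-x_i-\delta f(i\delta,x_i)\|\le\delta/j.$$

The numbers $P_j$ are uniformly computable by F1. Sampling a trajectory in $X$ gives such a chain, so $P^*\le P_j+1/j$.

The linear interpolants of optimal chains are $(C+1)$-Lipschitz. By Arzelà–Ascoli and uniform continuity of $f$, every subsequence of them has a further subsequence that converges, together with its final times, to a trajectory in $X$. Hence $\limsup P_j\le P^*$. It follows that $P^*=\inf_j(P_j+1/j)$ is right-c.e.

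Conversely, let $\xi$ be right-c.e. Adding an integer to the cost reduces the claim to $\xi\in(0,1]$. The set $U=(\xi,\infty)$ is effectively open. We attach to its gate a switch $y$ and a clock $\tau$:

$$\dot a=0,\qquad\dot\tau=1,\qquad\dot y=-\frac{M\sigma^{M-1}y^3}{y^4+\sigma^{2M}},\qquad(\dot z,\dot u)=\theta\,\Gamma(t,z,u,a,1),\qquad\theta=\frac{2y^4}{y^4+\sigma^{2M}}.\tag{9}$$

Take $T=2$ and $p=a\tau$. The initial set is given by $a\in[0,1]$, $\tau=-1$, $y=1$ and $(z,u)=(\frac34,\frac54w^0)$.

To check regularity, put $\eta=y/|\sigma|^{M/2}$. Then

$$\dot y=-M|\sigma|^{M/2-1}\frac{\eta^3}{1+\eta^4},\qquad\theta=\frac{2\eta^4}{1+\eta^4}.$$

On bounded sets, the right-hand sides for $(y,z,u)$ are $O(|\sigma|^{M/2-1})$. Their state derivatives are $O(1/|\sigma|)$, and their time derivatives are $O(|\sigma|^{M/2-2})=O(1)$. Inequality (6) with $\mu=M/2$ shows that the field is Hölder with exponent $1-2/M\ge\alpha$.

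On $[0,1)$, the unique solution has $y=\sigma^{M/2}$ and $\theta=1$, so $(z,u)$ follows the gate. Since $y(1)=0$ and $y\dot y\le0$, every continuation has $y=0$ on $[1,2]$. Then $\theta=0$ for $t>1$, and $(z,u)$ stays constant. This proves A4.

Let $X$ be a box with lower face $z=0$ whose other faces are never reached. Since $z$ is nonincreasing, A1 holds. If $a>\xi$, Lemma 7(a) shows that the trajectory leaves $X$ before time $1$, while $p\le0$. If $a\le\xi$, Lemma 7(b) shows that it stays in $X$, and its largest cost is $p=a$ at time $2$. Hence $P^*=\xi$. ∎

**Corollary 12.** For each $\alpha\in(0,1)$ there is a single $\alpha$-Hölder instance satisfying A1 and A4 with the following property. For every computable nonincreasing sequence of positive rationals $\epsilon_k\to0$, we have $d_k-P^*>\epsilon_k$ for all sufficiently large $k$.

*Proof.* Use Theorem 11 to realize the real in F4 as $P^*$. Let $k_j$ be the least $k$ with $\epsilon_k\le2^{-j}$. If $k_j\le k<k_{j+1}$ and $d_k-P^*\le\epsilon_k$, then monotonicity gives

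$$P^*\in\left[d_{k_{j+1}}-2^{-j},\ d_{k_{j+1}}\right].$$

These intervals form a computable sequence with finite total length. So this happens for only finitely many $j$. ∎

**Remark 13.** Trajectories that leave $X$ are necessary in Corollary 12. For a continuous instance satisfying A1′ and A4, trajectories depend computably on their initial points [14]. This gives converging lower bounds, and $P^*$ is then computable.

### B. General Dynamics

Without continuity, even approximation from above fails. This already happens for a denominator that depends only on time.

**Theorem 14.** The peak values of instances satisfying A1 and A4 are exactly the reals $\xi$ for which $\{q\in\mathbb Q:q<\xi\}$ is $\Sigma^1_1$. Each of them occurs under A1′ and A4, with $T=3$ and a field of the form

$$f(t,x)=\frac{N(t,x)}{\big((t-1)(t-2)\big)^{2j}}.\tag{10}$$

*Proof.* We first show that the left cut of $P^*$ is $\Sigma^1_1$. Put $\chi_i=i\Phi^2/(1+i\Phi^2)$, or $\chi_i=1$ if the instance is continuous. In both cases $\chi_if$ extends to a continuous function. By monotone and dominated convergence, a continuous curve $x:[0,t^*]\to X$ starting in $X_0$ is a trajectory if and only if

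$$\lim_i\int_0^{t^*}\chi_i=t^*,\qquad\sup_i\int_0^{t^*}\|\chi_if\|<\infty,\qquad x(t)-x(0)=\lim_i\int_0^t\chi_if$$

for all rational $t\in[0,t^*)$. The integrands are evaluated along the curve.

Code $(t^*,x)$ by an element of $\mathbb N^{\mathbb N}$ that lists rapidly converging rational times and polygons. The integrals are computable from the code. All the conditions above are therefore arithmetical in the code, as is $p(x(t^*))>q$. Hence the condition $q<P^*$ is $\Sigma^1_1$.

For the converse, let $A\subseteq\mathbb R$ be any $\Sigma^1_1$ set. Identify $\mathbb N^{\mathbb N}$ with the irrationals in $(0,1)$ by continued fractions. By F5, $A$ is the projection to the first coordinate of a set $S\subseteq\mathbb R\times[0,1]$. The complement of $S$ in this strip is the union of a computable list of closed rational rectangles, where degenerate rectangles cover the rational values of the second coordinate.

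Apply Lemma 5 to the complements of these rectangles. For $a\in[0,1]^2$, we obtain $\omega(a)=1$ exactly when $a\in S$. With $\theta=y^2/\sigma$, consider

$$\begin{gathered}
\dot a=0,\qquad\dot\tau=1,\qquad\dot y=-\frac{y^3}{2\sigma^2},\qquad\dot u=\theta\left(F\Big(\frac u\sigma,a\Big)-\frac u\sigma\right),\\
\dot z=-\frac\theta\sigma\,F_1\Big(\frac u\sigma,a\Big),\qquad\dot b=-\frac{(1-\theta)z^2b}{(2-t)^2}.
\end{gathered}\tag{11}$$

This field has the form (10). The initial set is given by $a\in[0,1]^2$, $\tau=-2$, $y=z=b=1$ and $u=w^0$.

On $[0,1)$ the field is smooth. With $s=-\log\sigma$, the solution is

$$y=\sqrt\sigma,\qquad\theta=1,\qquad u=\sigma w(s),\qquad z=1-w_1(s),\qquad b=1.$$

At time $1$ it has $y=0$, $u=0$ and $z=1-\omega(a)$. Since $y\dot y\le0$, every continuation keeps $y=0$. Thus $\theta=0$ for $t>1$, and $u$ and $z$ stay constant.

If $a\in S$, then $z=0$, and $b=1$ up to time $3$. If $a\notin S$, then $z>0$, and

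$$b(t)=\exp\left(-z^2\,\frac{t-1}{2-t}\right)\quad\text{on }[1,2).$$

In this case $b(2)=0$, and $b\dot b\le0$ forces $b=0$ on $[2,3]$.

These curves are absolutely continuous. Indeed, $u$ is Lipschitz, while $y$, $z$ and $b$ are continuous, monotone, and smooth away from $t=1,2$. The curves are also uniformly bounded. Hence A4 holds, and A1′ holds for a large box. We have shown that $b\ge0$ throughout, and that on $[2,3]$

$$b=\begin{cases}1&\text{if }a\in S,\\0&\text{if }a\notin S.\end{cases}\tag{12}$$

Now let $\xi$ have a $\Sigma^1_1$ left cut. As before, we may assume $\xi\in(0,1]$. The set $A=(-\infty,\xi)$ is $\Sigma^1_1$. The cost $p=a_1\tau b$ is nonpositive up to time $2$, and (12) gives $P^*=\sup(A\cap[0,1])=\xi$. ∎

**Corollary 15.** There are a field of the form (10), a box $X$, a quadratic cost, and a family of initial segments $X_0(\zeta)$, depending affinely on $\zeta\in[0,1]$, with the following properties. Assumptions A1′ and A4 hold for every $\zeta$, and $P^*(\zeta)\in\{0,1\}$. The function $P^*(\zeta)$ is not Borel measurable, and the set $\{e:P^*(1/e)=1\}$ is $\Sigma^1_1$-complete.

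*Proof.* Let $A$ consist of the non-Borel set in F5, together with the points $1/e$ for $e$ in a $\Sigma^1_1$-complete set of positive integers. In (11), restrict the initial set to $a_1=\zeta$ and take $p=\tau b$. By (12), $P^*(\zeta)$ is the indicator function of $A$. ∎

The value of a semidefinite program whose data depend semialgebraically on $\zeta$ is a Borel function of $\zeta$. Pointwise limits of sequences preserve this property. So no hierarchy of such programs converges to $P^*(\zeta)$ for all $\zeta$, even with nested limits.

Likewise, the best bound from $C^1$ auxiliary functions is an infimum of continuous functions of $\zeta$, and is therefore Borel. It must strictly exceed $P^*(\zeta)$ for some $\zeta$.

## VII. Conclusion

Positivity of the denominators on the state set cannot be dropped from [1] at a computable cost. Positivity along trajectories allows no computable degree bound. Uniqueness allows no computable rate, even for Hölder exponents close to one. Under uniqueness and non-return, the possible peak values are the right-c.e. reals for continuous dynamics, and the reals with a $\Sigma^1_1$ left cut in general.

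The dimensions and degrees of the examples come from F2, so the results say nothing about small models. Two questions remain: the least dimension in which these phenomena occur, and whether a Lipschitz rational field can have a noncomputable peak when trajectories leave $X$.

## Appendix A. Construction of the Search Flow

This appendix proves Lemma 5.

### A. Diophantine Test

Put $r'=r+1\ge2$, and define the effectively open set

$$O=\bigcup_{j\ge1}(U_1\cap\cdots\cap U_j)\times\left(-\infty,1-\tfrac1{j+1}\right)\subseteq\mathbb R^{r'}.$$

If $a\in\bigcap_jU_j$, then $(a,E)\in O$ for all $E<1$. If $a\notin U_j$, then $(a,E)\notin O$ for all $E\ge1-1/j$.

Let $W$ be the set of pairs $(j,i)\in\mathbb Z\times\mathbb Z^{r'}$ such that $j\ge1$ and the closed ball $\{\beta:\|j\beta-i\|^2\le r'+3\}$ lies in $O$. This set is c.e. by compactness and F1. By F2, it is the projection of the integer zeros of an integer polynomial $Q(Y)$, where $Y\in\mathbb R^J$ has $(j,i)$ as its first coordinates. Define

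$$\Pi(Y,\beta)=(r'+3)\,Q(Y)^2+\|j\beta-i\|^2-r'.$$

If $\beta\notin O$, then $\Pi\ge3$ at every integer point $Y$. Indeed, either $Q(Y)^2\ge1$, or $(j,i)\in W$ and $\beta$ lies outside the corresponding ball.

If $\beta\in O$, take $j$ large and let $i$ be an integer point nearest to $j\beta$. Then $(j,i)\in W$, so some integer point $Y$ has $\Pi\le-3r'/4\le-3/2$.

We pass to real $Y$ as in [16]. Choose an integer $C$ such that $K(Y)=C(1+\|Y\|^2)^C$ bounds $\|\nabla_Y\Pi(Y',\beta)\|$ whenever $\|Y'-Y\|_\infty\le\frac12$ and $\beta\in[0,1]^{r'}$. Set

$$G(Y,\beta,\varpi)=\Pi(Y,\beta)+K(Y)^2\sum_{l=1}^J\sin^2(\varpi Y_l).$$

Then $G\ge-r'$ everywhere. If $\delta$ is the distance from $Y$ to $\mathbb Z^J$, then $\sum_l\sin^2(\pi Y_l)\ge4\delta^2$. Consequently,

$$G(Y,\beta,\pi)\ge3-K\delta+4K^2\delta^2\ge2\qquad\text{for }Y\in\mathbb R^J,\ \beta\in[0,1]^{r'}\setminus O.\tag{13}$$

### B. Monotone Detector

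For $\lambda\ge0$, define

$$Y_l(\lambda)=\frac{\sin(\lambda^l)}{1+\cos(\lambda^l)+1/(1+\lambda)},\qquad\varpi(\lambda)=2\arctan(\exp\lambda-1),$$

and put $g(\lambda,\beta)=G(Y(\lambda),\beta,\varpi(\lambda))$. We have $|Y_l|\le1+\lambda$ and $\pi-\varpi=O(\exp(-\lambda))$. So there is a $\lambda_0$, independent of $\beta$, such that

$$|g(\lambda,\beta)-G(Y(\lambda),\beta,\pi)|\le1\qquad\text{for }\lambda\ge\lambda_0.\tag{14}$$

For every nonconstant real polynomial $\phi$, the integrals $\int_0^\Lambda\exp(\mathrm i\phi(\lambda))\,d\lambda$ are bounded in $\Lambda$. By Weyl's criterion, the curve $(\lambda,\ldots,\lambda^J)$ is equidistributed modulo $2\pi$. Since $\sin\phi/(1+\cos\phi)=\tan(\phi/2)$, the curve $Y(\lambda)$ spends infinite total time in every nonempty open subset of $\mathbb R^J$.

Choose a rational $\epsilon>0$ with $\epsilon\,(\lambda_0\exp(r'\lambda_0)+1)\le\frac18$. For $a\in[0,1]^r$, let

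$$\frac{dE}{d\lambda}=\epsilon\,(1-E)\exp\big(-\lambda\,g(\lambda,(a,E))\big),\qquad E(0)=0.$$

The solution is increasing and stays in $[0,1)$, so it is global and has a limit $E_\infty$. The function $\eta=-\log(1-E)$ satisfies $d\eta/d\lambda=\epsilon\exp(-\lambda g)$. By (13) and (14), its total increase over the times at which $(a,E)\notin O$ is at most $1/8$.

If $a\notin U_j$, it follows that $\eta\le\log j+\frac18$, so $E_\infty<1$. For $j=1$ this gives $E_\infty\le\frac18$.

Now let $a\in\bigcap_jU_j$, and suppose that $E_\infty<1$. Then $\beta^*=(a,E_\infty)\in O$. Hence $G(Y,\beta,\pi)\le-1$ for all $(Y,\beta)$ near some point $(Y^*,\beta^*)$. By (14), $d\eta/d\lambda\ge\epsilon$ on a set of infinite measure. This contradicts $E_\infty<1$, so $E_\infty=1$.

### C. Homogeneous Polynomial Form

Following [7], collect these functions of $\lambda$ into a vector $\xi\in\mathbb R^I$, with $\xi_1=E$:

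- $E$, $\lambda$, $1/(1+\lambda)$, $\exp\lambda$, $1/(1+(\exp\lambda-1)^2)$ and $\varpi$;
- for each $l$, the functions $\sin(\lambda^l)$, $\cos(\lambda^l)$, $\sin(\varpi Y_l)$, $\cos(\varpi Y_l)$, and the reciprocal of the denominator of $Y_l$;
- $\exp(-\lambda g(\lambda,(a,E)))$.

The chain rule gives $d\xi/d\lambda=\Xi(\xi,a)$ for a polynomial map $\Xi$ over $\mathbb Q$. Every entry of $\xi(0)$ is $0$, $1$ or $1/3$, independently of $a$.

Let $\phi_l=2\arctan\xi_l$. Introduce a new time $s$ by $s(0)=0$ and

$$\frac{ds}{d\lambda}=\prod_{l=1}^I(1+\xi_l^2)^{\deg\Xi}\ge1.$$

This is an increasing bijection of $[0,\infty)$. The identities

$$\frac1{1+\xi_l^2}=\frac{1+\cos\phi_l}2,\qquad\frac{\xi_l}{1+\xi_l^2}=\frac{\sin\phi_l}2$$

show that $d\phi_l/ds=\Theta_l(w,a)$ is a polynomial over $\mathbb Q$ in $a$ and

$$w=(\sin\phi_1,\cos\phi_1,\ldots,\sin\phi_I,\cos\phi_I,1,0)\in\mathbb R^m,\qquad m=2I+2.$$

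Use the coordinate $w_{m-1}=1$ to make all the $\Theta_l$ homogeneous in $w$ of one even degree $2\kappa$. Then $dw/ds=F(w,a)$, where

$$F=(\Theta_1w_2,\,-\Theta_1w_1,\ \ldots,\ \Theta_Iw_{2I},\,-\Theta_Iw_{2I-1},\ 0,\ 0).$$

This field has the algebraic properties stated in Lemma 5. The initial point $w^0$ is rational, with $w^0_1=w^0_m=0$ and $\nu=I+1$. Finally, $w_1=2E/(1+E^2)$ is increasing in $E\in[0,1]$, is at most $2E$, and equals $1$ only at $E=1$. This proves (3). ∎

## Appendix B. Proof of the Lipschitz Bound

This appendix proves Proposition 4. Extend $f$ and $p$ from $[0,T]\times X$ and $X$ to bounded, globally Lipschitz functions. Let $\varphi(s;t,x)$ be the flow of the extended field. By A1′, the extension does not change the trajectories from $X_0$.

The function

$$V(t,x)=\max_{s\in[0,T]}p(\varphi(s;t,x))$$

is locally Lipschitz by Grönwall's inequality, and it is constant along the flow. It satisfies $V\ge p$ on $[0,T]\times X$ and $V(0,\cdot)\le P^*$ on $X_0$.

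Choose $R$ with $[0,T]\times X\subseteq[-R,R]^{n+1}$, and substitute $(t,x)=2R\cos\vartheta$ coordinatewise. Then $V$ becomes a periodic Lipschitz function $\tilde V$ that is even in each variable. Pull the field $(1,f)$ back to $(0,\pi)^{n+1}$, and multiply it by a compactly supported cutoff equal to one on $[\pi/3,2\pi/3]^{n+1}$. Extending by zero gives a Lipschitz field $Z$ on the torus with $Z\cdot\nabla\tilde V=0$ almost everywhere.

Let $\mathcal J$ be a product of Jackson kernels with total degree at most $2k$. It is nonnegative and even in each variable, has mass one, and has first absolute moment $O(1/k)$. The convolution $\tilde v=\mathcal J*\tilde V$ corresponds to a polynomial $v\in\mathbb R[t,x]_{\le2k}$, and

$$Z(\vartheta)\cdot\nabla\tilde v(\vartheta)=\int\mathcal J(\vartheta-\vartheta')\,\big(Z(\vartheta)-Z(\vartheta')\big)\cdot\nabla\tilde V(\vartheta')\,d\vartheta'.$$

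Therefore $|v-V|\le C_1/k$ and $|\mathcal L_fv|\le C_1/k$ on $[0,T]\times X$. The polynomial $v+C_1(1+T-t)/k$ is feasible for (2), which gives $d_k\le P^*+C_1(2+T)/k$.

The constant $C_1$ is computable from $n$, $R$, and bounds on the size and Lipschitz constants of $f$ and $p$. Such bounds can be found by F1. Under A5, the field is smooth near the compact set $[0,T]\times X$, and so it is Lipschitz there. ∎
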